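\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{ams math,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Cost of Levelling Prices in Planar Cournot Markets with Gaussian Demand Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
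\maketitle

\begin{abstract}
We determine how much transmission is needed to level equilibrium prices in a networked Cournot game with a welfare-maximizing system operator. The markets sit on a square lattice in the plane, have affine demand with independent Gaussian shocks of standard deviation $\sigma$, and are balanced on average. Before the shocks are known, a planner builds a network with any topology, substations, reactances and capacities, and pays capacity times length. We seek the least cost per market that brings the expected variance of prices across markets down to $\eps$, as $\eps\to0$ on lattices of side at least $\eps^{-3}$.

Our main result is that, when flows obey the DC load-flow equations, this cost is $(1+o(1))\,\sigma\ln(1/\eps)/\sqrt\pi$. A square grid of identical lines attains it, so no hierarchy of lines and no choice of reactances improves even the leading constant. The lower bound extends to networks in which the operator controls some loop flows: a cost of $o(\ln(1/\eps))$ is achievable exactly when at least $\eps^{o(1)}$ independent controls per market are allowed. We also prove that the least cost has order $\sigma\ln^{3/2}(1/\eps)$ for radial networks and, using a known estimate on lattice animals, order $\sigma\ln^{3/4}(1/\eps)$ for fully controllable ones. In this model, loops and flow control therefore each reduce the cost by an unbounded factor.
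\end{abstract}

\section{Introduction}

Price differences between electricity markets are a visible symptom of congestion, and removing them is a standard argument for building transmission lines. How much has to be built is much less clear. Local surpluses and deficits change from hour to hour, while the network is built once. Producers react strategically to prices. Moreover, in a meshed grid the operator cannot choose how power is routed, so one full line can separate the prices of many markets.

Como, Fagnani, Massai and Vanelli \cite{como} study a game that contains these strategic and physical features. Cournot producers sell on several markets, and a system operator (SO) moves the good between markets over lines of finite capacity. A matrix $H$ specifies which flows are physically possible, so that freely routed flows and DC load flows are two instances of one model. They prove that a price difference forces some physically related line to be saturated and that, when flows are freely routed, it forces a whole cut to be saturated. They leave open the design of network interventions.

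This paper addresses that problem for large planar systems. We place the markets on a square lattice and let their affine demands undergo independent Gaussian shocks of standard deviation $\sigma$, around a situation in which no trade is needed. A planner may build any network, at a cost of capacity times length. We ask for the least cost per market at which the expected variance of equilibrium prices across markets is at most $\eps$.

As $\eps\to0$, on lattices of side at least $\eps^{-3}$, the answer is the following.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
Class of networks & Least cost per market & \\
\hline
Radial & of order $\sigma\ln^{3/2}(1/\eps)$ & Theorem \ref{thm:radial}\\
DC load flow, any topology and reactances & $(1+o(1))\,\sigma\ln(1/\eps)/\sqrt\pi$ & Theorem \ref{thm:kirchhoff}\\
Fully controllable flows & of order $\sigma\ln^{3/4}(1/\eps)$ & Theorem \ref{thm:control}\\
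\hline
\end{tabular}
\end{center}
The middle row is our main result. Its lower bound covers every design, including long-distance overlays, extra substations and tuned reactances, and it is matched by the square grid of identical lines. Production costs, demand slopes and the access of producers to markets do not affect the leading term, provided that the slopes stay in a fixed range and the number of producers per market is bounded. We prove the lower bound for an arbitrary matrix $H$ (Theorem \ref{thm:lower}). This also identifies how many flow controls are needed to obtain a sublogarithmic cost (Corollary \ref{cor:hybrid}).

The lower bound rests on the following idea. In a large region, the shocks typically line up around some point, at all distances at once, so as to push power through that point. This point can be anywhere. By convexity, a network that is rarely congested must therefore be able to carry such an aligned pattern centred at almost any location. If flows depend linearly on injections, a trace identity turns this requirement into a bound on total cost, whatever the topology. Two obstacles have to be removed. First, the SO can gain some control over the flows by accepting small price differences. Second, the planner can put the lines at the exceptional locations.

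\subsubsection*{Related work}
Our game is the affine case of \cite{como}, which builds on \cite{cai}. For producers who anticipate the dispatch, the capacities that sustain an uncongested equilibrium under known demand are studied in \cite{borenstein,downward}. Flow models for expansion planning are compared numerically in \cite{neumann}, and the number of controllers that make a grid behave like a transport network is studied in \cite{leibfried}.

The closest earlier work on random imbalances is that of Kanoria, Montanari, Tse and Zhang \cite{kanoria}. They give linear-quadratic policies and performance limits for balancing random generation on given one- and two-dimensional grids. Our upper bound for the square grid starts from a linear policy of this kind. Our lower bounds range over all networks, and the one for load flows is strictly stronger than any bound that ignores Kirchhoff's voltage law. That fluctuating loads favour loops was observed in \cite{katifori,corson}. Planar networks with concave link costs are analysed in \cite{aldous}, and the geometric step of our radial bound is of that type. For worst-case injections, Goranci, Henzinger, R\"acke and Sricharan \cite{goranci} recently proved that suitable reactances bring load flows within a factor logarithmic in the network size of optimal routing. That is a relative guarantee for a given network. The costs determined here are absolute and do not grow with the number of markets.

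The exponent $3/4$ is not ours. It goes back to the grid matching theorem of Leighton and Shor \cite{leighton}, and we deduce Theorem \ref{thm:control} from the Gaussian version of Ding and Wirth \cite{ding}. Transport planned after the imbalance is seen is instead governed by the exponent $1/2$ of \cite{akt}. We also borrow three classical techniques: comparison of a logarithmically correlated field with a branching random walk (see \cite{bdg}), Lipschitz truncation \cite{acerbi}, and trace duality for projections (see \cite{konig}).

\subsubsection*{Structure of the paper and notation}
Section \ref{sec:model} sets up the design problem, and Section \ref{sec:distance} reduces it to a geometric one. Section \ref{sec:kirchhoff} proves the main result. Section \ref{sec:other} treats controllable, hybrid and radial networks. Section \ref{sec:conclusion} concludes.

A prime denotes transposition, $\one$ is the all-one vector, and $t_+=\max\{t,0\}$. The Euclidean norm is $|\cdot|$ for points of the plane and $\|\cdot\|$ for other vectors, and $\|\cdot\|_F$ is the Frobenius norm. The $k$-th row of a matrix $K$ is $K_k$. The vector $\xi_Q$ is $\xi$ with its entries outside $Q$ set to zero.

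We use the following standard facts about Gaussian vectors \cite{blm}.
\begin{enumerate}
\item[(G1)] A standard normal $Z$ satisfies $\Prob(|Z|>t)\le e^{-t^2/2}$, and $\Prob(|Z|>t)=e^{-(1+o(1))t^2/2}$ as $t\to\infty$. The expected maximum of $q$ independent copies is $(1+o(1))\sqrt{2\ln q}$ as $q\to\infty$.
\item[(G2)] An $s$-Lipschitz function of a standard Gaussian vector has variance at most $s^2$, and exceeds its mean by $t$ with probability at most $e^{-t^2/(2s^2)}$. The expected maximum of $q$ such functions exceeds the largest of their means by at most $s\sqrt{2\ln q}$.
\item[(G3)] (Sudakov--Fernique.) If centred Gaussian vectors satisfy $\E(X_i-X_j)^2\ge\E(Y_i-Y_j)^2$ for all $i,j$, then $\E\max_iX_i\ge\E\max_iY_i$.
\end{enumerate}

\section{Model and problem statement}\label{sec:model}

\subsection{Market network}
There are $m=n^2$ markets, located at the points of $\mc M=\{1,\dots,n\}^2$. A \emph{network} is a finite connected multigraph whose nodes are the markets and any number of \emph{substations}, placed anywhere in $\R^2$. Links may cross without meeting. Link $k$ is oriented from $k^-$ to $k^+$, has length $d_k=|k^+-k^-|$, and has capacity $c_k\ge0$ in both directions. The cost per market is
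\[
\Gamma=\frac1m\sum_kd_kc_k .
\]

Let $B$ be the node-link incidence matrix, with entries $+1$ at heads and $-1$ at tails, and let $B_{\mc M}$ consist of its market rows. As in \cite{como}, the network comes with a square matrix $H$ such that $BH=B$, whose range is the set of physical flows. Substations neither produce nor consume. The admissible flows and the feasible vectors of net imports are therefore
\[
\mc F=\{f\in\im H:\ (Bf)_v=0\text{ at all substations }v\},\qquad
\mc R=\{B_{\mc M}f:\ f\in\mc F,\ |f_k|\le c_k\ \forall k\}.
\]
The set $\mc R$ is a polytope of zero-sum vectors, symmetric about the origin. We call
\[
\frac{\dim(\im H\cap\ker B)}m=\frac{\rank H-\rank B}m
\]
the \emph{control density}. It is the number of loop flows per market that the SO can set independently.

\begin{definition}
A network is
\begin{enumerate}
\item[(i)] a \emph{Kirchhoff network} if $H=DB'(BDB')^\dagger B$ for a positive diagonal matrix $D$ of susceptances, so that the physical flows are the DC load flows $f=DB'\theta$;
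\item[(ii)] \emph{controllable} if $H=I$;
\item[(iii)] \emph{radial} if it is a tree, in which case (i) and (ii) coincide.
\end{enumerate}
\end{definition}

Kirchhoff networks have control density zero. A \emph{hybrid} network has a block diagonal $H$, which is the identity on a set $\mc S$ of controllable links and is given by the formula in (i) on the remaining links. Its control density is at most $|\mc S|/m$.

\subsection{Producers and system operator}
Each of finitely many producers has access to a subset of the markets. Producer $i$ chooses $x_i$ in the set $\mc A_i$ of nonnegative vectors supported on that subset, at a continuous, convex and increasing cost $\Psi_i(x_i)$. The SO chooses $r$ in $\mc R$. Consumption in market $j$ is $z_j=\sum_ix_{ij}+r_j$, and the price is
\[
\Phi_j(z_j)=\alpha_j-\beta_j(z_j-\sigma\xi_j),
\]
where $\sigma\xi_j$ is a demand shock. All players observe $\xi$ and then move simultaneously. Producer $i$ maximizes its profit $\sum_jx_{ij}\Phi_j(z_j)-\Psi_i(x_i)$, and the SO maximizes the Walrasian welfare $\sum_j\int_0^{z_j}\Phi_j-\sum_i\Psi_i(x_i)$. As in \cite{como}, no sign constraint is placed on consumption or prices.

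For a price vector $p$, define the Cournot supply and the mean excess supply by
\begin{equation}\label{eq:supply}
x_i(p)=\argmax_{x_i\in\mc A_i}\Big\{p'x_i-\Psi_i(x_i)-\frac12\sum_j\beta_jx_{ij}^2\Big\},\qquad
T_j(p)=\sum_ix_{ij}(p)-\frac{\alpha_j-p_j}{\beta_j}.
\end{equation}

\begin{assumption}\label{ass}
For fixed positive constants $\sigma$, $\beta_-$, $\beta_+$ and $\nu$:
\begin{enumerate}
\item[(i)] the $\xi_j$ are independent standard normal variables;
\item[(ii)] $\beta_-\le\beta_j\le\beta_+$ for all $j$, and at most $\nu$ producers have access to each market;
\item[(iii)] the markets are balanced on average: $T(\bar p\one)=0$ for some number $\bar p$.
\end{enumerate}
\end{assumption}

\begin{example}
Suppose that all markets have the same $\alpha_j$, the same $\beta_j$, and identical sets of local producers. Then $T(p\one)=t(p)\one$ for a continuous function $t$ that increases from $-\infty$ to $+\infty$, so (iii) holds. The assumption also allows unequal markets, and producers with non-separable costs who sell on many markets.
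\end{example}

\subsection{The design problem}
The network is chosen before $\xi$ is drawn. Lemma \ref{lem:distance} below shows that each $\xi$ determines a unique equilibrium price vector $p$.

\begin{definition}
The \emph{price dispersion} of a network is
\[
V=\frac1m\,\E\sum_{j\in\mc M}\Big(p_j-\frac{\one'p}m\Big)^2 .
\]
We write $\Gamma_{\rm K}(\eps)$, $\Gamma_{\rm C}(\eps)$ and $\Gamma_{\rm R}(\eps)$ for the infimum of $\Gamma$ over the Kirchhoff, controllable and radial networks with $V\le\eps$. We write $\Gamma(\eps,\varphi)$ for the infimum over all networks with $V\le\eps$ and control density at most $\varphi$.
\end{definition}

Throughout, we put
\[
\lambda=\ln(1/\eps).
\]
Unless stated otherwise, asymptotic notation refers to $\eps\to0$. It is uniform over all $n\ge\eps^{-3}$, all networks, and all market data that satisfy Assumption \ref{ass} with the given constants. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$.

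\section{Equilibrium prices and the feasible set}\label{sec:distance}

We first show that price dispersion is equivalent to a quantity that depends on the network alone, namely
\[
\delta=\frac1{m\sigma^2}\,\E\dist^2(\sigma\xi,\mc R).
\]

\begin{lemma}\label{lem:distance}
Let Assumption \ref{ass} hold. For every network and every $\xi$, the game has a unique Nash equilibrium $(x,r)$. Moreover,
\[
V\le C\delta,\qquad\delta\le C\,(V+1/m),
\]
where $C$ depends only on $\sigma$, $\beta_\pm$ and $\nu$.
\end{lemma}

\begin{proof}
Consider a profile $(x,r)$ with prices $p$. The marginal revenue of producer $i$ in market $j$ is $p_j-\beta_jx_{ij}$, so its optimality condition is that of \eqref{eq:supply}. Welfare is concave in $r$ with gradient $p$. Hence the equilibria correspond to the solutions of
\begin{equation}\label{eq:equilibrium}
x_i=x_i(p)\ \ \forall i,\qquad r=\sigma\xi-T(p),\qquad r\in\argmax_{\tilde r\in\mc R}p'\tilde r .
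\end{equation}
The map $T$ is the gradient of the function $J(p)$ obtained by adding the optimal values in \eqref{eq:supply} to $\sum_j(\alpha_j-p_j)^2/(2\beta_j)$. This function is strongly convex with modulus $a=1/\beta_+$. Conditions \eqref{eq:equilibrium} say that $p$ minimizes $J(p)-\sigma\xi'p+\max_{r\in\mc R}p'r$. This gives existence and uniqueness, in dual form to the potential argument of \cite{como}.

Let $\Delta$ denote the change between two price vectors. Adding the two optimality conditions in \eqref{eq:supply} gives $\sum_j\beta_j(\Delta x_{ij})^2\le\sum_j\Delta p_j\Delta x_{ij}$. By Cauchy--Schwarz, the left side is at most the sum of $(\Delta p_j)^2/\beta_j$ over the markets of producer $i$. Therefore
\[
\sum_j\beta_j\Big(\sum_i\Delta x_{ij}\Big)^2\le\nu^2\sum_j\frac{(\Delta p_j)^2}{\beta_j},
\]
and $T$ is Lipschitz with constant $b=(\nu+1)/\beta_-$.

Now let $p$ be the equilibrium price vector, $q=p-\bar p\one$, and $d=\dist(\sigma\xi,\mc R)$. Since $T(\bar p\one)=0$,
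\[
a\|q\|^2\le q'(\sigma\xi-r),\qquad d\le\|\sigma\xi-r\|\le b\|q\| .
\]
All vectors in $\mc R$ have zero sum, so $r$ maximizes $q'\tilde r$ over $\mc R$. Replacing $r$ by the point of $\mc R$ nearest to $\sigma\xi$ in the first inequality gives $\|q\|\le d/a$. This proves $V\le C\delta$.

Conversely, let $\tilde q$ be $q$ minus its average, so that $\E\|\tilde q\|^2=mV$. Splitting $q$ accordingly,
\[
a\|q\|^2\le b\|\tilde q\|\,\|q\|+\|q\|\,\sigma|\one'\xi|/\sqrt m .
\]
Thus $d\le(b/a)(b\|\tilde q\|+\sigma|\one'\xi|/\sqrt m)$. Squaring and taking expectations completes the proof.
\end{proof}

In all proofs below we measure quantities in units of $\sigma$, so that $\sigma=1$. By Lemma \ref{lem:distance}, an upper bound on the cost only requires a network with $\delta=o(\eps)$, and in a lower bound we may assume $\delta=O(\eps)$. When convenient, we extend $\xi$ to an independent standard normal field on $\Z^2$. An \emph{$\ell$-box} is an $\ell\times\ell$ square of lattice points.

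\section{Kirchhoff networks}\label{sec:kirchhoff}

\subsection{The square grid}

\begin{proposition}\label{prop:grid}
Let Assumption \ref{ass} hold and $n\ge\eps^{-3}$. There is a capacity $c=(1+o(1))\sigma\lambda/(2\sqrt\pi)$ such that the Kirchhoff network that joins adjacent markets by lines of unit susceptance and capacity $c$ has $\delta=o(\eps)$.
\end{proposition}

\begin{proof}
We construct a load flow that nearly balances the shocks, and then repair its overloads.

Let $s=\eps/\lambda^4$, let $L$ be the Laplacian of $\Z^2$, and let $\theta=(L+sI)^{-1}\xi$. The symbol of $L$ is $\Lambda(\omega)=4-2\cos\omega_1-2\cos\omega_2=|\omega|^2+O(|\omega|^4)$. Integrating over $[-\pi,\pi]^2$, for adjacent $i,j$ we get
\[
\E(\xi-L\theta)_j^2=\frac1{4\pi^2}\int\frac{s^2}{(\Lambda+s)^2}=O(s),\qquad
v:=\E(\theta_i-\theta_j)^2=\frac1{8\pi^2}\int\frac{\Lambda}{(\Lambda+s)^2}=\frac{\ln(1/s)}{8\pi}+O(1).
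\]
Restrict $\theta$ to $\mc M$ and put $f=B'\theta$. Only $O(n)$ edges of $\Z^2$ leave $\mc M$, so
\begin{equation}\label{eq:residual}
\E\|\xi-Bf\|^2=O(ms+nv)=o(\eps m).
\end{equation}
Set $c_0=\sqrt{2v\ln(1/s)}=(1+o(1))\lambda/(2\sqrt\pi)$ and $c=c_0+1$. By (G1), the excess $w_k=(|f_k|-c_0)_+$ satisfies $\Prob(w_k>t)\le se^{-t^2/(2v)}$. Hence $\E(w_k+w_k^2)=O(s\lambda)$.

Give each market the total excess of its incident links, and give zero to the other lattice points. Call a market \emph{bad} if this quantity has average above $1/12$ on some horizontal segment, vertical segment or square of lattice points centred at that market. The weak-type Hardy--Littlewood maximal inequality, in dimensions one and two, bounds the number of bad markets by $O(\sum_kw_k)$.

Let $i\ne j$ be markets that are not bad. By symmetry, suppose that their horizontal distance $a$ is at least their vertical distance. Consider the $a+1$ shortest paths from $i$ to $j$ that move horizontally, then vertically, then horizontally. On each of them, the horizontal parts have total excess at most $2(2a+1)/12$. The vertical parts are disjoint and lie in the square of side $2a+1$ centred at $i$, so one of them has excess at most $(2a+1)^2/(12(a+1))$. The corresponding path has total excess at most $a$. Therefore $|\theta_i-\theta_j|\le c\|i-j\|_1$.

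Define $\tilde\theta_j=\min_i\{\theta_i+c\|i-j\|_1\}$, where $i$ ranges over the markets that are not bad; if there are none, put $\tilde\theta=0$. The load flow $\tilde f=B'\tilde\theta$ respects the capacity $c$. It agrees with $f$ on every link with no bad end, and $|\tilde f_k-f_k|\le2c+w_k$ on the other links. Thus
\[
\E\|B(\tilde f-f)\|^2\le8\,\E\|\tilde f-f\|^2=O\Big(\E\sum_k(c^2w_k+w_k^2)\Big)=O(ms\lambda^3)=o(\eps m).
\]
Since $B\tilde f\in\mc R$, the claim follows from \eqref{eq:residual}.
\end{proof}

\subsection{Linearizing the dispatch}
We now turn to the lower bound, for an arbitrary network and an arbitrary $H$. The feasible flow that best balances $\xi$ depends on $\xi$ nonlinearly, even in a Kirchhoff network. The next lemma extracts one linear routing from it. This routing nearly respects all capacities at once when it is applied to the shocks of a typical region of moderate size.

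\begin{lemma}\label{lem:linear}
Consider a network with control density at most $\varphi$, with $\sigma=1$. There are an orthogonal projection $P$ of $\R^m$ and a matrix $K$ with columns in $\mc F$ such that
\[
B_{\mc M}K=P,\qquad\rank(I-P)\le4\delta m,\qquad\|K_k\|\le2c_k\ \ \forall k .
\]
Moreover, the seminorm $N(a)=\max_{k:\,c_k>0}|K_ka|/c_k$ satisfies
\begin{equation}\label{eq:local}
\sum_Q\E\big(N(\xi_Q)-1\big)_+^2\le64(\delta+\varphi)m
\end{equation}
for every family of disjoint sets $Q\subseteq\mc M$.
\end{lemma}

\begin{proof}
Let $r=r(\xi)$ be the Euclidean projection of $\xi$ onto $\mc R$. It is odd and $1$-Lipschitz in $\xi$. Let $f=f(\xi)$ be the flow of least norm in $\mc F$ that respects the capacities and has $B_{\mc M}f=r$. It is odd as well. Put
\[
F=\E[f\xi'],\qquad M=B_{\mc M}F=\E[r\xi'] .
\]
The $\xi_j$ are orthonormal in $L^2$, so Bessel's inequality gives $\|F_k\|\le c_k$ and $\|I-M\|_F^2\le\E\|\xi-r\|^2=\delta m$.

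Let $P$ project onto the span of the eigenvectors of $MM'$ with eigenvalue at least $1/4$. A unit eigenvector $u$ with smaller eigenvalue has $\|M'u\|<1/2$, and so $\|(I-M')u\|>1/2$. Hence $\rank(I-P)\le4\delta m$. Define
\[
K=FM'(MM')^\dagger P .
\]
Its columns lie in $\mc F$, and $B_{\mc M}K=P$. The matrix $M'(MM')^\dagger P$ has operator norm at most $2$, so $\|K_k\|\le2c_k$.

Consider the remainder $w=f-Kr$. It takes values in the subspace $\{w\in\mc F:PB_{\mc M}w=0\}$, whose dimension is at most $(4\delta+\varphi)m$. The centred random variables $w_k$ therefore span a subspace of $L^2$ of at most that dimension. Let $(\psi_i)$ be an orthonormal basis of it. By (G2), the centred variable $K_kr$ has standard deviation at most $2c_k$. Hence $w_k$ has $L^2$ norm at most $3c_k$.

Write $\E_Q$ for conditional expectation given $\xi_Q$, and apply it to the identity $K_k\xi=f_k+K_k(\xi-r)-w_k$. Expanding $w_k$ in the basis $(\psi_i)$ gives, for all $k$ simultaneously,
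\[
|K_k\xi_Q|\le c_k(1+Z_Q),\qquad Z_Q=2\|\E_Q(\xi-r)\|+3\Big(\sum_i(\E_Q\psi_i)^2\Big)^{1/2}.
\]
On centred variables, the operators $\E_Q$ for disjoint sets $Q$ are projections onto mutually orthogonal subspaces. Consequently
\[
\sum_Q\E\|\E_Q(\xi-r)\|^2\le\delta m,\qquad\sum_Q\sum_i\E(\E_Q\psi_i)^2\le(4\delta+\varphi)m .
\]
It follows that $\sum_Q\E Z_Q^2\le(2\sqrt\delta+3\sqrt{4\delta+\varphi})^2m\le64(\delta+\varphi)m$.
\end{proof}

\subsection{Dipole patterns}
Fix a radius $R$. For a point $y$ in $\R^2$, a unit vector $e$ and $1\le h\le R$, define the \emph{dipole pattern} $g^h_{y,e}$ on $\Z^2$ by
\[
g^h_{y,e}(j)=\frac{e'(j-y)}{|j-y|^2}\quad\text{if }h<|j-y|<R,\qquad g^h_{y,e}(j)=0\quad\text{otherwise.}
\]
It describes a surplus on one side of $y$ and a deficit on the other, at every distance between $h$ and $R$. We omit $e$ when it is fixed.

\begin{lemma}\label{lem:dipole}
With absolute constants in the error terms:
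\begin{enumerate}
\item[(i)] $\|g^h_y-g^{\tilde h}_y\|^2=\pi\ln(\tilde h/h)+O(1)$ for $h\le\tilde h\le R$; in particular, $\|g_y^h\|^2=\pi\ln(R/h)+O(1)$;
\item[(ii)] $\|g^h_y-g^h_{\tilde y}\|=O(1)$ if $|y-\tilde y|\le3h$;
\item[(iii)] $\|g^h_y-g^h_{\tilde y}\|^2\ge2\pi\ln(|y-\tilde y|/h)-O(1)$ if $2h\le|y-\tilde y|\le R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The integral of $(e'u)^2/|u|^4$ over $h<|u|<\tilde h$ is $\pi\ln(\tilde h/h)$. The integrand is $O(|u|^{-2})$ with gradient $O(|u|^{-3})$, so the lattice sum differs from the integral by $O(1)$.

(ii) The $O(h^2)$ points with $|j-y|\le6h$ have entries at most $1/h$ in absolute value. At the other points, $|j-y|$ and $|j-\tilde y|$ exceed $h$ and are within a factor $2$ of each other. If both are below $R$, the entries differ by $O(h/|j-y|^2)$. If exactly one is, the entries are $O(1/R)$, and there are $O(R^2)$ such points. Each group contributes $O(1)$ to the squared norm.

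(iii) Let $\rho=|y-\tilde y|$. On the disc $|j-y|<\rho/2$, the entries of $g_{\tilde y}^h$ are at most $2/\rho$ in absolute value, while the absolute values of those of $g_y^h$ sum to $O(\rho)$. As in (i), this disc contributes at least $\pi\ln(\rho/h)-O(1)$. The disjoint disc around $\tilde y$ contributes the same.
\end{proof}

The next lemma says that, in any reasonably dense set of locations, some dipole is as strongly aligned with the shocks as the union bound permits.

\begin{lemma}\label{lem:max}
Let $R=\ell/\lambda$, and let $h$ be a positive integer with $\ln(R/h)\asymp\lambda$. If $\mc Y\subseteq h\Z^2$ lies in an $\ell$-box and $|\mc Y|\ge(\ell/h)^2/\lambda$, then
\[
\E\max_{y\in\mc Y}\xi'g^h_y\ge(2\sqrt\pi-o(1))\ln(R/h).
\]
\end{lemma}

\begin{proof}
We first treat a convenient set. Fix an even integer $b\ge4$ and a large absolute integer $s$. Let $q$ be the largest integer with $shb^{q+1}\le R$, and put
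\[
\mc Y_0=\Big\{sh\sum_{i=1}^qb^iu_i:\ u_i\in\{0,\dots,b/2-1\}^2\Big\}.
\]
If the highest digit at which two of its points differ is the $i$-th, their distance lies between $shb^i/2$ and $R$. By Lemma \ref{lem:dipole}(iii) and the choice of $s$, their patterns are at squared distance at least $2\pi i\ln b$.

Attach an independent centred normal variable of variance $\pi\ln b$ to each string of leading digits $(u_q,\dots,u_i)$. Assign to each point of $\mc Y_0$ the sum of its $q$ variables. For the two points above, this branching random walk has squared increment $2\pi i\ln b$. Its expected maximum is at least the value obtained by choosing the digits greedily. By (G3) and (G1),
\[
\E\max_{y\in\mc Y_0}\xi'g_y^h\ge q\sqrt{\pi\ln b}\,(1-\gamma_b)\sqrt{4\ln b}=(1-\gamma_b-o(1))\,2\sqrt\pi\ln(R/h),
\]
where $\gamma_b\to0$ as $b\to\infty$.

Now translate $\mc Y$ by a uniformly random element of $\mc Y_0-\mc Y$, a set of size $O((\ell/h)^2)$. Each point of $\mc Y_0$ is covered with probability at least a constant times $1/\lambda$. Since $\ln|\mc Y_0|=O(\lambda)$, some $O(\lambda^2)$ translates of $\mc Y$ cover $\mc Y_0$. The maxima over these translates have the same expectation, and they are $O(\sqrt\lambda)$-Lipschitz functions of $\xi$. By (G2),
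\[
\E\max_{y\in\mc Y_0}\xi'g_y^h\le\E\max_{y\in\mc Y}\xi'g_y^h+O(\sqrt{\lambda\ln\lambda}).
\]
As $b$ can be taken arbitrarily large, the claim follows.
\end{proof}

\subsection{The lower bound and the optimal cost}

\begin{theorem}\label{thm:lower}
Let Assumption \ref{ass} hold and $n\ge\eps^{-3}$. As $\eps+\varphi\to0$,
\[
\Gamma(\eps,\varphi)\ge(1-o(1))\,\frac{\sigma}{\sqrt\pi}\,\ln\frac1{\eps+\varphi}.
\]
\end{theorem}

\begin{proof}
Consider a network with $V\le\eps$ and control density at most $\varphi$. Renaming $\eps+\varphi$ as $\eps$, we may assume $\delta+\varphi=O(\eps)$. Take $P$, $K$ and $N$ from Lemma \ref{lem:linear}. Fix small $\eta,\zeta>0$ and a large integer $q$, and set
\[
\ell=\lfloor\eps^{-1/2+\eta}\rfloor,\qquad R=\ell/\lambda,\qquad\kappa=\sqrt\pi/2+\zeta .
\]

\emph{Step 1: most boxes are good.}
Cover all but $o(m)$ markets by disjoint $\ell$-boxes contained in $\mc M$. Call a box $Q$ \emph{good} if $\E(N(\xi_Q)-1)_+^2\le\eps^\eta$. By \eqref{eq:local}, all but a fraction $O(\eps^\eta)$ of the boxes are good.

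In a good box, $N(\xi_Q)>2$ has probability at most $\eps^\eta$. If one of the normal variables $K_k\xi_Q/c_k$ had standard deviation above $2/\sqrt{\eta\lambda}$, this probability would be at least $\eps^{\eta/2+o(1)}$ by (G1). Thus, for small $\eps$, every good box satisfies
\begin{equation}\label{eq:good}
\E N(\xi_Q)\le1+o(1),\qquad N(a)\le\frac{2\|a\|}{\sqrt{\eta\lambda}}\quad\text{for all $a$ supported in $Q$.}
\end{equation}

\emph{Step 2: most dipoles have seminorm at most $\kappa$.}
Let $h_i=\lceil R^{i/q}\rceil$ for $0\le i<q$. Fix a good box $Q$, a scale $h=h_i$ and a direction $e$. Let $\mc Y$ be the set of points $y$ in $h\Z^2\cap Q$ such that $g_y^h$ is supported in $Q$ and $N(g_y^h)>\kappa$. We claim that, for small $\eps$,
\begin{equation}\label{eq:few}
|\mc Y|<(\ell/h)^2/\lambda .
\end{equation}

Suppose otherwise. For each $y$ in $\mc Y$, choose a link $k$ that attains $N(g_y^h)$, and let $v_y=\pm(K_k')_Q/c_k$, with the sign for which $v_y'g_y^h>\kappa$. Then $v_y'\xi\le N(\xi_Q)$, and $\|v_y\|^2\le4/(\eta\lambda)$ by \eqref{eq:good}. Put $\mu=\ln(R/h)$, so that $\mu\asymp\lambda$ and $\mu\le\lambda$. For any fixed $t>0$,
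\[
\xi'g_y^h\le t\mu\,N(\xi_Q)+\xi'(g_y^h-t\mu v_y),
\]
and Lemma \ref{lem:dipole}(i) gives
\[
\|g_y^h-t\mu v_y\|^2\le\mu\big(\pi-2t\kappa+4t^2/\eta+o(1)\big).
\]
Take the maximum over $y$ in the first inequality, and then expectations. Lemma \ref{lem:max} bounds the left side from below. On the right side use \eqref{eq:good}, (G2) and $\ln|\mc Y|\le(2+o(1))\mu$. After division by $\mu$,
\[
2\sqrt\pi\le t+2\sqrt{\pi-2t\kappa+4t^2/\eta}+o(1).
\]
Apart from the $o(1)$ term, the right side equals $2\sqrt\pi$ at $t=0$, where its derivative is $1-2\kappa/\sqrt\pi<0$. A small fixed $t$ therefore gives a contradiction. This proves \eqref{eq:few}.

\emph{Step 3: a test map on the whole plane.}
Fix a finite set $\mc E$ of unit vectors whose convex hull contains the disc of radius $1/(1+\zeta)$. For a market $j$, let $j^{(i)}$ be obtained by rounding its coordinates down to multiples of $h_i$. Let $\mc G$ be the set of markets $j$ that lie in a good box, are at distance more than $3R$ from every lattice point outside that box, and satisfy
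\[
N\big(g^{h_i}_{j^{(i)},e}\big)\le\kappa\qquad\text{for all }0\le i<q\text{ and }e\in\mc E .
\]
By Step 1, \eqref{eq:few} and $R=o(\ell)$, we have $|\mc G|=(1-o(1))m$. The patterns are linear in $e$, so for $j$ in $\mc G$ the last display holds for every unit vector $e$ with $(1+\zeta)\kappa$ in place of $\kappa$.

Define $h(y)=1+\dist(y,\mc G)$, and define $U:\R^2\to\R^{\mc M}$ by
\[
U(y)_j=\Big(\ln\frac R{\max\{|j-y|,\,h(y)\}}\Big)_+ .
\]
Far from $\mc G$, this truncation discards the small scales, about which Step 2 says nothing. The map $U$ is Lipschitz, and we bound its directional derivatives at almost every $y$.

If $h(y)\ge R$, all entries of $U$ take their minimum value $0$ at $y$, so the derivative vanishes. If $h=h(y)<R$, the derivative in a unit direction $e$ is $g^h_{y,e}+w$. Here $w$ is supported on $\{j:|j-y|\le h\}$ and has entries at most $1/h$ in absolute value, so $\|w\|=O(1)$. Let $j$ be a point of $\mc G$ nearest to $y$, and let $i$ be the largest index with $h_i\le h$. Then $|y-j^{(i)}|\le3h$ and $\ln(h/h_i)\le\lambda/q+O(1)$. By Lemma \ref{lem:dipole}(i) and (ii),
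\[
\big\|g^h_{y,e}+w-g^{h_i}_{j^{(i)},e}\big\|\le\sqrt{\pi\lambda/q}+O(1).
\]
All three vectors are supported within distance $3R$ of $j$, hence in its good box. By \eqref{eq:good}, the derivative has seminorm at most
\[
\bar\kappa=(1+\zeta)\kappa+2\sqrt{\pi/(\eta q)}+o(1).
\]
Integrating along almost every segment and using continuity, we obtain
\begin{equation}\label{eq:lipschitz}
N\big(U(y)-U(\tilde y)\big)\le\bar\kappa\,|y-\tilde y|\qquad\text{for all }y,\tilde y\in\R^2 .
\end{equation}

\emph{Step 4: the trace identity.}
Let $\mathbf U$ be the $m\times m$ matrix with columns $U(j)$, $j\in\mc M$. The market rows of $BK$ form $P$, and its substation rows vanish. Also, $K_k=0$ whenever $c_k=0$. Applying \eqref{eq:lipschitz} to the ends of each link gives
\[
\bar\kappa\sum_kd_kc_k\ \ge\ \sum_kK_k\big(U(k^+)-U(k^-)\big)\ =\ \sum_v(BK)_vU(v)\ =\ \tr(P\mathbf U).
\]
The diagonal entries of $\mathbf U$ are nonnegative, and they equal $\ln R$ on $\mc G$. Each column has squared norm $O(R^2)$, so
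\[
|\tr((I-P)\mathbf U)|\le\sqrt{4\delta m}\,\|\mathbf U\|_F=O(mR\sqrt\eps)=o(m).
\]
Hence $\bar\kappa\,\Gamma\ge(1-o(1))\ln R=(1/2-\eta-o(1))\lambda$. Let $\eps\to0$, then $q\to\infty$, and then $\zeta,\eta\to0$. The resulting lower bound on $\Gamma/\lambda$ is $(1/2)/(\sqrt\pi/2)=1/\sqrt\pi$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:kirchhoff}
Let Assumption \ref{ass} hold and $n\ge\eps^{-3}$. As $\eps\to0$,
\[
\Gamma_{\rm K}(\eps)=(1+o(1))\,\frac{\sigma}{\sqrt\pi}\,\ln\frac1\eps ,
\]
and the square grid of identical lines attains this cost to leading order.
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{thm:lower} with $\varphi=0$. The grid of Proposition \ref{prop:grid} has fewer than two links per market, each of unit length. By Lemma \ref{lem:distance}, it has $V\le\eps$ for small $\eps$.
\end{proof}

\begin{remark}
The lower bound uses no property of load flows other than linearity. It allows susceptances to be chosen freely and at no cost, whereas the optimal grid uses a single type of line. The theorem therefore remains true if susceptance is required to be proportional to capacity divided by length.
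\end{remark}

\section{Controllable, hybrid and radial networks}\label{sec:other}

The upper bounds of this section use separate islands.

\begin{lemma}\label{lem:islands}
Let $\sigma=1$, $\ell\asymp\eps^{-2/3}$ and $n\ge\eps^{-2}$. Suppose that a controllable network on an $\ell$-box $Q$ can carry the vector $\xi_Q-(\one'\xi_Q/\ell^2)\one_Q$ with probability at least $1-\eps^3$. Then a controllable network containing copies of it on $\lfloor n/\ell\rfloor^2$ disjoint boxes has $\delta=o(\eps)$.
\end{lemma}

\begin{proof}
In each box, use that vector when it is feasible and the zero vector otherwise. By Cauchy--Schwarz, the expected squared error in a box is at most $1+\sqrt3\,\ell^2\eps^{3/2}$. At most $2\ell n$ markets are left over. Hence $\delta\le\ell^{-2}+\sqrt3\,\eps^{3/2}+2\ell/n=o(\eps)$.
\end{proof}

\subsection{Controllable networks}
For a finite set $W\subset\Z^2$, let $\xi(W)=\sum_{j\in W}\xi_j$, and let $\partial W$ be the set of edges of $\Z^2$ with exactly one end in $W$. Ding and Wirth \cite{ding} proved that, for an $\ell$-box $Q$ and $\ell\to\infty$,
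\begin{equation}\label{eq:animal}
s_\ell:=\E\max_{\emptyset\ne W\subseteq Q}\frac{\xi(W)}{|\partial W|}\asymp(\ln\ell)^{3/4}.
\end{equation}
They take the maximum over connected sets. This is the same maximum, because numerator and denominator are both additive over components.

\begin{theorem}\label{thm:control}
Let Assumption \ref{ass} hold and $n\ge\eps^{-3}$. As $\eps\to0$, $\Gamma_{\rm C}(\eps)\asymp\sigma\ln^{3/4}(1/\eps)$. The lower bound holds for every $H$, and the square grid with equal capacities attains this order.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $Q$ be an $\ell$-box with $\ell\asymp\eps^{-2/3}$, and let $r$ be the vector in Lemma \ref{lem:islands}. Put $S=\max_W|\xi(W)|/|\partial W|$ over nonempty $W\subseteq Q$. Since $|\partial W|\ge4\sqrt{|W|}$, fact (G2) gives $S\le s_\ell+\sqrt\lambda$ with probability at least $1-2\eps^8$. Moreover, $|\xi(Q)|\le4\ell S$ and $|W|\le\ell|\partial W|/4$, so $|r(W)|\le2S|\partial W|$.

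Let $\partial_QW$ consist of the edges of $\partial W$ that lie inside $Q$. We check that $|\partial W|\le9|\partial_QW|$ when $|W|\le\ell^2/2$. If $W$ contains a full row, then at least half of the columns contain an edge of $\partial_QW$, while at most $4\ell$ edges leave $Q$. A full column is treated in the same way. Otherwise, each row or column that meets $W$ contains an edge of $\partial_QW$ and accounts for at most two edges leaving $Q$.

By the max-flow min-cut theorem, the grid on $Q$ carries $r$ whenever its capacity is at least $18S$. Capacity $18(s_\ell+\sqrt\lambda)=O(\lambda^{3/4})$ thus suffices in Lemma \ref{lem:islands}.

\emph{Lower bound.} Let $\ell=\lfloor\eps^{-1/4}\rfloor$, and tile $\Z^2$ by $\ell$-boxes with a uniformly random shift. In each box $Q$, let $W_Q$ attain the maximum in \eqref{eq:animal}, and put $u_Q=\ell^2\one_{W_Q}/|\partial W_Q|$. The absolute differences of $u_Q$ across all lattice edges sum to $\ell^2$. By translation invariance, $\E\sum_Q|u_Q(i)-u_Q(j)|\le1$ for adjacent $i,j$.

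Let $u$ be the sum of the $u_Q$ over the boxes contained in $\mc M$, extended to $\R^2$ by bilinear interpolation. Then $\E|u(y)-u(\tilde y)|\le\sqrt2\,|y-\tilde y|$ for all $y,\tilde y$. Let $r=B_{\mc M}f$ be the point of $\mc R$ nearest to $\xi$. Then
\[
\E\,u'r=\E\sum_kf_k\big(u(k^+)-u(k^-)\big)\le\sqrt2\,m\Gamma .
\]
The boxes contained in $\mc M$ cover at least half of the markets, so $\E\,u'\xi\ge ms_\ell/2$. Finally, $\|u\|\le\ell^2\sqrt m$, so $\E\,u'(\xi-r)\le\ell^2m\sqrt\delta=O(m)$. Hence $\sqrt2\,\Gamma\ge s_\ell/2-O(1)$, and \eqref{eq:animal} completes the proof.
\end{proof}

\subsection{Hybrid networks}
Theorem \ref{thm:lower} shows that $\eps^{1-o(1)}$ controls per market do not change the leading term of Theorem \ref{thm:kirchhoff}. The next result locates the density at which its order changes.

\begin{corollary}\label{cor:hybrid}
Let Assumption \ref{ass} hold, $n\ge\eps^{-3}$, and $\eps\le\varphi\le1/2$. As $\eps\to0$, a hybrid network with at most $\varphi m$ controllable links achieves $V\le\eps$ at cost
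\[
O\Big(\sigma\sqrt{\ln(1/\varphi)\ln(1/\eps)}+\sigma\ln^{3/4}(1/\eps)\Big).
\]
Consequently, for $\varphi=\varphi(\eps)$, we have $\Gamma(\eps,\varphi)=o(\ln(1/\eps))$ if and only if $\varphi=\eps^{o(1)}$.
\end{corollary}

\begin{proof}
Let $\ell=\lceil\sqrt{2/\varphi}\,\rceil$, and tile all but $O(\ell n)$ markets by $\ell$-boxes. In each box, build a grid of unit susceptances, and call its lower left corner the \emph{hub}. Let $f$ be the load flow in the box that delivers $\xi_j$ from the hub to each market $j$. Then $\E\|f\|^2$ is the sum of the effective resistances from the hub to the markets of the box. Effective resistances in an $\ell\times\ell$ grid are $O(\ln\ell)$ \cite{lyons}, so $\E\|f\|^2=O(\ell^2\ln\ell)$.

Give link $k$ the capacity $4\sqrt{\lambda\,\E f_k^2}$. By Cauchy--Schwarz, this costs $O(\sqrt{\lambda\ln\ell})$ per market. By (G1), $f$ is feasible except with probability at most $2\ell^2\eps^8$. In that event, use the zero flow. The expected squared error so created is $O(\ell\eps^4)=o(\eps)$ per market.

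The hubs now bear independent normal shocks of standard deviation $\ell$. They form a lattice of spacing $\ell$ with at least $\eps^{-2}$ hubs per side. Join them by the controllable grid from the proof of Theorem \ref{thm:control}, with lengths and capacities multiplied by $\ell$. This grid has at most $2m/\ell^2\le\varphi m$ links. It costs $O(\lambda^{3/4})$ per market and leaves an expected squared error of $o(\eps)$ per market. Attach the remaining $o(\eps m)$ markets by bridges of zero capacity. The resulting network has $\delta=o(\eps)$.

This proves the bound and the ``if'' part. If $\varphi\le\eps^a$ along a sequence, for some $a$ in $(0,1]$, then Theorem \ref{thm:lower} gives $\Gamma(\eps,\varphi)\ge(a-o(1))\sigma\lambda/\sqrt\pi$ along that sequence.
\end{proof}

\subsection{Radial networks}

\begin{theorem}\label{thm:radial}
Let Assumption \ref{ass} hold and $n\ge\eps^{-3}$. As $\eps\to0$, $\Gamma_{\rm R}(\eps)\asymp\sigma\ln^{3/2}(1/\eps)$.
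\end{theorem}

\begin{proof}
\emph{Upper bound.} Take $\ell=2^q\asymp\eps^{-2/3}$. For $0\le i<q$, join the centre of each dyadic sub-box of side $2^i$ to the centre of its parent, by a link of capacity $2^{i+2}\sqrt\lambda$. This link has length at most $2^i$, so each level costs at most $4\sqrt\lambda$ per market. Under the vector of Lemma \ref{lem:islands}, the flow on the link is centred normal with variance at most $4^i$. By (G1), some link is overloaded with probability at most $2\ell^2\eps^8\le\eps^3$. Apply Lemma \ref{lem:islands}, and connect the islands and leftover markets by bridges of zero capacity. The cost is at most $4q\sqrt\lambda=O(\lambda^{3/2})$.

\emph{Lower bound.} Root the tree, and let $a_0=\lfloor\eps^{-1/4}\rfloor$. Examine the links from the leaves upward. For link $k$, let $W_k$ be the set of markets below it that have not yet been cut off, and put $\omega_k=\min\{|W_k|,a_0\}$. Cut link $k$ if
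\[
c_k<\tfrac14\sqrt{\lambda\omega_k}.
\]
This splits the tree into pieces. We first show that there are at most $m\sqrt\eps$ of them.

The cut links form a rooted forest under the ancestor relation, and their sets $W_k$ are nonempty and disjoint. Call a cut link $k$ \emph{simple} if, in this forest, it has no child or has a single child $\tilde k$ with $\omega_{\tilde k}\le\omega_k$. The piece below a simple link is attached to the rest of the tree with total capacity at most $\frac12\sqrt{\lambda|W_k|}$. Hence every $r$ in $\mc R$ satisfies
\[
\sum_{j\in W_k}(\xi_j-r_j)^2\ge\Big(\frac{|\xi(W_k)|}{\sqrt{|W_k|}}-\frac{\sqrt\lambda}2\Big)_+^2 .
\]
By (G1), the right side has expectation at least $\eps^{1/8+o(1)}$. Since $\delta=O(\eps)$, there are at most $m\eps^{7/8-o(1)}$ simple links.

The cut links with two or more children are no more numerous than those with none, which are simple. Every other non-simple cut link has one child, with a strictly larger value of $\omega$. Following children from it, we reach a simple or branching link within $a_0$ steps. The number of pieces is therefore at most $1+2(a_0+1)m\eps^{7/8-o(1)}\le m\sqrt\eps$.

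From now on, sums range over uncut links. Fix $1\le a\le a_0$. Let $\mc X\subset\R^2$ be the union of the top nodes of the pieces and of the straight segments of the uncut links with $|W_k|\ge a$. This set has at most $m\sqrt\eps$ components. The number of markets within distance $\sqrt a$ of $\mc X$ is thus
\[
O\Big(am\sqrt\eps+\sqrt a\sum_{|W_k|\ge a}d_k\Big),
\]
where $am\sqrt\eps=o(m)$. The path from any other market to the top of its piece runs a length of at least $\sqrt a$ on links with $|W_k|<a$. Link $k$ lies on $|W_k|$ paths, so the number of these other markets is at most $a^{-1/2}\sum_{|W_k|<a}d_k|W_k|$. Since there are $m$ markets in all,
\[
\sum_kd_k\min\big\{\sqrt a,\ |W_k|/\sqrt a\big\}\ge\gamma m
\]
for an absolute constant $\gamma>0$.

Sum this inequality over the powers $a=4^i\le a_0$, whose number has order $\lambda$. For each link,
\[
\sum_i\min\{2^i,\ |W_k|2^{-i}\}\le4\sqrt{\omega_k}\le16\,c_k/\sqrt\lambda ,
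\]
because the link was not cut. Hence $\sum_kd_kc_k$ is at least a constant times $m\lambda^{3/2}$.
\end{proof}

\begin{remark}
The three orders of growth persist for correlated centred Gaussian shocks whose covariance lies between two fixed positive multiples of the identity. Indeed, the proof of Lemma \ref{lem:distance} still applies, and $\delta$ is monotone in the covariance by Jensen's inequality. Likewise, allowing different capacities in the two directions changes none of our results if each link is charged for the larger one.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For Cournot markets on a large planar lattice, with affine demand, independent Gaussian shocks and no imbalance on average, we have determined the cost of levelling equilibrium prices over all network designs. Under the DC load-flow equations, each further factor of $e$ in price variance costs asymptotically $\sigma/\sqrt\pi$ per market, and a uniform grid is optimal to leading order. Radial networks cost more by a factor of order $\ln^{1/2}(1/\eps)$. Fully controllable networks cost less by a factor of order $\ln^{1/4}(1/\eps)$.

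These results are asymptotic, and the model omits losses, outages and fixed construction costs. We have not found the leading constants for radial and controllable networks, and our two bounds for intermediate control densities do not match. Systematic imbalances and long-range correlation of the shocks are natural next questions.

\begin{thebibliography}{99}

\bibitem{como} G.~Como, F.~Fagnani, L.~Massai, and M.~Vanelli, ``Equilibria in network-constrained markets with a system operator,'' arXiv:2501.00191, 2025.

\bibitem{cai} D.~Cai, S.~Bose, and A.~Wierman, ``On the role of a market maker in networked Cournot competition,'' \emph{Mathematics of Operations Research}, vol.~44, 2019.

\bibitem{borenstein} S.~Borenstein, J.~Bushnell, and S.~Stoft, ``The competitive effects of transmission capacity in a deregulated electricity industry,'' \emph{RAND Journal of Economics}, vol.~31, 2000.

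\bibitem{downward} A.~Downward, G.~Zakeri, and A.~B.~Philpott, ``On Cournot equilibria in electricity transmission networks,'' \emph{Operations Research}, vol.~58, 2010.

\bibitem{neumann} F.~Neumann, V.~Hagenmeyer, and T.~Brown, ``Assessments of linear power flow and transmission loss approximations in coordinated capacity expansion problems,'' \emph{Applied Energy}, vol.~314, 118859, 2022.

\bibitem{leibfried} T.~Leibfried, T.~Mchedlidze, N.~Meyer-H\"ubner, M.~N\"ollenburg, I.~Rutter, P.~Sanders, D.~Wagner, and F.~Wegner, ``Operating power grids with few flow control buses,'' arXiv:1505.05747, 2015.

\bibitem{kanoria} Y.~Kanoria, A.~Montanari, D.~Tse, and B.~Zhang, ``Distributed storage for intermittent energy sources: Control design and performance limits,'' in \emph{Proc. 49th Allerton Conference on Communication, Control, and Computing}, 2011.

\bibitem{katifori} E.~Katifori, G.~J.~Sz\"oll\H{o}si, and M.~O.~Magnasco, ``Damage and fluctuations induce loops in optimal transport networks,'' \emph{Physical Review Letters}, vol.~104, 2010.

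\bibitem{corson} F.~Corson, ``Fluctuations and redundancy in optimal transport networks,'' \emph{Physical Review Letters}, vol.~104, 2010.

\bibitem{aldous} D.~J.~Aldous, ``Optimal spatial transportation networks where link costs are sublinear in link capacity,'' \emph{Journal of Statistical Mechanics}, 2008.

\bibitem{goranci} G.~Goranci, M.~Henzinger, H.~R\"acke, and A.~R.~Sricharan, ``Single electrical routing is an optimal oblivious routing,'' arXiv:2612.36280, 2026.

\bibitem{leighton} T.~Leighton and P.~Shor, ``Tight bounds for minimax grid matching with applications to the average case analysis of algorithms,'' \emph{Combinatorica}, vol.~9, 1989.

\bibitem{ding} J.~Ding and M.~Wirth, ``Correlation length of the two-dimensional random field Ising model via greedy lattice animal,'' \emph{Duke Mathematical Journal}, vol.~172, 2023.

\bibitem{akt} M.~Ajtai, J.~Koml\'os, and G.~Tusn\'ady, ``On optimal matchings,'' \emph{Combinatorica}, vol.~4, 1984.

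\bibitem{bdg} E.~Bolthausen, J.-D.~Deuschel, and G.~Giacomin, ``Entropic repulsion and the maximum of the two-dimensional harmonic crystal,'' \emph{Annals of Probability}, vol.~29, 2001.

\bibitem{acerbi} E.~Acerbi and N.~Fusco, ``Semicontinuity problems in the calculus of variations,'' \emph{Archive for Rational Mechanics and Analysis}, vol.~86, 1984.

\bibitem{konig} H.~K\"onig and N.~Tomczak-Jaegermann, ``Norms of minimal projections,'' \emph{Journal of Functional Analysis}, vol.~119, 1994.

\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{lyons} R.~Lyons and Y.~Peres, \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

\end{thebibliography}

\end{document}
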